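# A Minimax Theorem for Algorithmic Families in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravin, Peres and Sivan asked for the regret of the best algorithm in a given family, and studied multiplicative weights with learning rates chosen independently of the data. We determine this regret, up to $o(\sqrt T)$, for a general class of families whose members may adapt to the data arbitrarily. The class includes follow-the-regularized-leader with any smooth regularizer and any rule for the learning rate, on any polytope. The regret equals the value of a one-player game with two adversarial primitives, and also the value of a convex program whose solutions give optimal members of the family.

As consequences, no version of multiplicative weights with random, data-dependent rates is minimax optimal for any number $k\ge3$ of experts. No deterministic learning-rate rule makes multiplicative weights parameter-free, or gives a barrier regularizer $O(\sqrt T)$ regret on a polytope of dimension at least two. With bandit feedback, a related adaptive adversary forces pseudo-regret $\Omega(\sqrt{kT\ln k})$ on Exp3 under every learning-rate rule, which is tight.

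## 1 Introduction

We study lower bounds for families of algorithms in online linear optimization. The game is given by a polytope $K\subset\mathbb R^d$ with nonempty interior $K^\circ$ and a convex body $B=-B$. In each of $T$ rounds, a *player* picks $p_t\in K$ as a function of the past gains, and an *adversary* picks a gain vector $g_t\in B$. The player knows $T$. We write
$$G_t=\sum_{s\le t}g_s,\qquad \mathrm{Reg}_n(q)=\sum_{t\le n}\langle q-p_t,g_t\rangle,\qquad \|v\|=\max_{g\in B}\langle v,g\rangle .$$
Thus $\mathrm{Reg}_n(q)$ is the regret to the *comparator* $q\in K$.

Prediction with $k$ experts is the main example. There $K$ is the simplex, viewed in its affine hull, and $B$ is $[0,1]^k$ modulo constant vectors, so $\|v\|=\frac12\sum_i|v_i|$. The Multiplicative Weights Algorithm (MWA) plays $p_{t,i}\propto e^{\eta G_{t-1,i}}$.

**Main contribution.** The regret of the best unrestricted algorithm is usually found by exchanging the order of play, so that the adversary commits to a random sequence. This does not capture the price of a restriction such as "use MWA, with any rate you like". The allowed plays do not form a convex set, and the adversary profits from seeing which one is chosen. We prove a minimax theorem that does capture this price.

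**Families of algorithms.** We describe a family by listing, for each play $p$, the cumulative gains at which $p$ is allowed. Let $N(p)$ be the set of $G$ for which $p$ maximizes $\langle G,\cdot\rangle$ on $K$.

**Definition 1.** A *cone family* is given by convex cones $C(p)\supseteq N(p)$, for $p\in K$, such that $\{(p,G):G\in C(p)\}$ is closed. It consists of all algorithms that satisfy $G_{t-1}\in C(p_t)$ after every history.

Members may use unlimited memory and computation, and need not be continuous. The following are cone families (see Appendix A).

1. $\mathcal A_{\rm univ}$, the family of all algorithms.
2. $\mathcal A_\psi$, follow-the-regularized-leader (FTRL) with an arbitrary learning-rate rule. The *regularizer* $\psi:K\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and is $C^2$ with positive definite Hessian on $K^\circ$. The play $p_t$ maximizes $\eta_t\langle G_{t-1},p\rangle-\psi(p)$, where $\eta_t\in[0,\infty]$ is any function of the history. The value $\eta_t=\infty$ means following any leader.
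3. $\mathcal A_{\rm adapt}$, the case of $\mathcal A_\psi$ in which $\psi$ is the negative entropy. This is MWA with data-dependent rates. It contains self-confident tuning [4], AdaHedge and FlipFlop [12].
4. $\mathcal A_{\rm lc}\supseteq\mathcal A_{\rm adapt}$, a family that contains every algorithm of the form $p_{t,i}=w_t(G_{t-1,i})$ with $w_t$ nondecreasing and log-convex. The function $w_t$ may depend on the history. This covers MWA with $\eta_t\ge0$ drawn secretly from any history-dependent distribution.

**Minimax regret and notation.** Some guarantees treat comparators differently, so we allow a continuous *handicap* $b:K\to\mathbb R$. Define
$$R_T(\mathcal A,b)=\inf_{A\in\mathcal A}\ \sup_{g_1,\dots,g_T}\ \max_{q\in K}\big[\mathrm{Reg}_T(q)-\sqrt T\,b(q)\big],\qquad R(\mathcal A,b)=\lim_{T\to\infty}\frac{R_T(\mathcal A,b)}{\sqrt T}.$$
The existence of the limit is part of our theorem. We omit $b$ when it is zero.

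**What was known.** Gravin, Peres and Sivan [16] showed that, for even $k$, MWA with a constant or decreasing rate has asymptotic regret exactly $\sqrt{(T\ln k)/2}$. For arbitrary or random schedules they proved a lower bound of $0.68$ times this value. Their adversaries rely on the schedule being independent of the data. A data-dependent rule can recognize their sequences and react to them.

### 1.1 Main results

**All cone families.**

1. $R(\mathcal A,b)$ equals the value of the one-player game of Section 1.2, and also the value of a convex program. It is attained within the family by FTRL with a time-dependent regularizer (Theorem 1).
2. For $\mathcal A_\psi$, that regularizer is locally a nondecreasing function of $\psi$ (Theorem 2). So the whole worst-case power of learning-rate tuning is to relabel the level sets of $\psi$.

**Particular families.** Each lower bound below holds for every learning-rate rule.

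3. $R(\mathcal A_{\rm lc})\ge\sqrt{(\ln k-0.59)/2}$, and $R(\mathcal A_{\rm lc})>R(\mathcal A_{\rm univ})$ for every $k\ge3$ (Theorem 3).
4. A member of $\mathcal A_{\rm adapt}$ with regret $O(\sqrt T)$ to the average expert has regret $\Omega(\sqrt T\ln k)$ to the best expert (Corollary 4). Parameter-free algorithms achieve $O(\sqrt T)$ and $O(\sqrt{T\ln k})$ together [21].
5. The best regret of lazy gradient descent on the simplex is $\frac12\sqrt{T(k-O(1))}$. For barrier regularizers in dimension $d\ge2$ it is $\omega(\sqrt T)$ (Corollaries 2 and 3).

**Bandit feedback.**

6. Exp3 has pseudo-regret $\Omega(\sqrt{kT\ln k})$ under every learning-rate rule (Theorem 4). The minimax rate in the same model is $\Theta(\sqrt{kT})$ [2, 3].

### 1.2 Two adversarial primitives

The adversaries of [16] combine two patterns of gains, a loop and a straight line. Our primitives play similar roles, but they move the *comparator*. The adversary holds a point $q\in K^\circ$ and may move it within $K^\circ$ in two ways.

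- **Split.** Move to $q+v$ or $q-v$, with probability $\frac12$ each. The adversary may declare the split *paid*, in which case it uses one round and earns $\|v\|$.
- **Slide.** Move to $q+v$, where $v$ lies in the dual cone
$$C^*(q)=\{v:\langle v,G\rangle\ge0\text{ for all }G\in C(q)\}.$$
This uses no round and earns nothing.

A *walk* is a finite tree of such moves. Its payoff is the expectation of its total earnings minus $\sqrt T\,b(q_{\rm end})$. Let $W_T(\mathcal A,b)$ be the supremum of the payoff over all starting points and all walks with at most $T$ paid splits on each branch. No algorithm appears in this definition.

A paid split corresponds to one round with a gain vector of random sign. Slides come from *steering*. While the player is far from $q$, the adversary can increase the regret to $q$ at a linear rate. A low-regret player must therefore come close to $q$ within $o(T)$ rounds. At that moment $G$ is nearly in $C(q)$, so the comparator $q+v$ has done essentially as well as $q$, or better.

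### 1.3 Motivation and discussion

Much work in online learning goes into tuning a learning rate, and much goes into replacing the regularizer. Theorems 1 and 2 say exactly which worst-case guarantees need the second approach. They also show that, for cone families, no adversarial primitives beyond the two above are ever needed.

The full-information results concern $T\to\infty$ on a fixed polytope, as in [16]. The data-independent schedules of [16] are contained in cone families but do not form one, so for them we obtain lower bounds only. Mirror descent that updates the previous play, rather than using $G_t$, is outside our scope.

**Related work.** *Classic works:* Without slides, our walks measure the maximal variation of a martingale. This was introduced by Mertens and Zamir [19] and connected to dual games by De Meyer [11]. Building a convex function from extremal martingales goes back to Pisier [22]. For unrestricted algorithms, duality is developed in [1], and for comparator-dependent bounds in [14]. Trade-offs between comparators are studied by Koolen [18] and by Even-Dar et al. [13]. The latter prove a best-versus-average lower bound for two-expert algorithms that depend only on the difference of the gains. Dani and Hayes [10] attack two-armed Exp3 with an adversary that reacts to its current probabilities, an early form of steering.

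*Recent works:* Srebro, Sridharan and Tewari [25] and Gatmiry, Schneider and Jegelka [15] show that some regularizer is nearly optimal among all algorithms. Lower bounds for data-independent or monotone rates appear in [5, 16, 26]. Bilodeau, Negrea and Roy [5] also use a function of the entropy as a regularizer, an instance of the relabeling in Theorem 2. Meunier and Hendrickx [20] find the exact regret of projected span methods with data-dependent coefficients, when the adversary chooses a domain whose dimension grows with $T$. Soleymani, Farina and Jaillet [24] use an integrability condition to characterize the deviations against which a fixed algorithm has no regret. We know of no earlier exact characterization for a general class of restricted families.

## 2 Full information

### 2.1 The minimax theorem

Fix a cone family $\mathcal A$ with cones $C$. A function $\phi$ *respects* $C$ if slides never decrease it. That is, $\phi(q+v)\ge\phi(q)$ whenever $q,q+v\in K^\circ$ and $v\in C^*(q)$.

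**Definition 2.** A *certificate* is a function $f:K\times[0,1]\to\mathbb R$ such that $f$ and $\partial_sf$ are continuous and, for every $s$, the function $f(\cdot,s)$ is convex, respects $C$, and satisfies
$$\partial_sf+\tfrac12\partial_a^2f\ge\|a\|\qquad\text{for all }a\in\mathbb R^d. \tag{1}$$
Here $\partial_a^2$ is the second derivative along the vector $a$, in the sense of distributions on $K^\circ$. The *cost* of $f$ is
$$\max_q\,[f(q,1)-b(q)]-\min_q f(q,0).$$

Certificates form a convex set, and the cost is convex. Taking $a=0$ shows that certificates are nondecreasing in $s$. Let $c^*$ be the infimum of the cost, with $c^*=\infty$ if there is no certificate.

**Theorem 1.** *For every cone family $\mathcal A$ and every continuous $b$,*
$$\lim_{T\to\infty}\frac{R_T(\mathcal A,b)}{\sqrt T}=\lim_{T\to\infty}\frac{W_T(\mathcal A,b)}{\sqrt T}=c^*.$$
*Moreover, for every certificate $f$, the algorithm*
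$$p_t=\arg\max_{p\in K}\big[\langle G_{t-1},p\rangle-\sqrt T f(p,t/T)\big] \tag{2}$$
*belongs to $\mathcal A$ and guarantees $\mathrm{Reg}_T(q)\le\sqrt T\,(b(q)+\mathrm{cost}(f)+o(1))$, uniformly in $q$.*

We use three lemmas. Subdifferentials are taken in $q$, with functions equal to $+\infty$ outside $K$.

**Lemma 1.** *For a continuous convex function $\phi$ on $K$, the following are equivalent:*

1. *$\phi$ respects $C$;*
2. *$\nabla\phi(q)\in C(q)$ at every $q\in K^\circ$ where $\phi$ is differentiable;*
3. *$\partial\phi(q)\subseteq C(q)$ for every $q\in K$.*

*Proof.* The first statement gives $\langle\nabla\phi(q),v\rangle\ge0$ for all $v\in C^*(q)$, and the bipolar theorem gives the second. By [23, Theorem 25.6], $\partial\phi(q)$ is the sum of $N(q)$ and the closed convex hull of all limits of gradients at points tending to $q$. So the second statement and Definition 1 imply the third. The subgradient inequality shows that the third implies the first. ∎

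The next two lemmas pass between discrete and continuous time. They are proved in Appendix B.

**Lemma 2.** *Let $f$ be a certificate. Each $f(\cdot,s)$ is strongly convex on $K$. There are numbers $\omega_T\to0$ such that, whenever $s'=s+1/T\le1$, $q,q'\in K$ and $x\in\partial f(q,s')$,*
$$f(q',s')\ge f(q,s)+\langle x,q'-q\rangle+\frac{\|q'-q\|}{\sqrt T}-\frac{\omega_T}T. \tag{3}$$
*Also, whenever $q\pm v\in K$,*
$$\frac{f(q+v,s')+f(q-v,s')}2\ge f(q,s)+\frac{\|v\|}{\sqrt T}-\frac{\omega_T}T. \tag{4}$$

**Lemma 3.** *Fix $c\in\mathbb R$. Suppose that for infinitely many $T$ there are convex functions $\phi^T_0,\dots,\phi^T_{T'}$ on $K^\circ$, where $T'=T-o(T)$, with $0\le\phi_t^T\le b+c$ and*
$$\frac{\phi^T_{t+1}(q+v)+\phi^T_{t+1}(q-v)}2\ge\phi^T_t(q)+\frac{\|v\|}{\sqrt T}\qquad(t<T',\ q\pm v\in K^\circ). \tag{5}$$
*Then, along a subsequence, $\phi^T_{\lfloor sT\rfloor}$ converges on $K^\circ$ for every $s\in[0,1)$. Each limit $\phi(\cdot,s)$ extends to a continuous convex function on $K$. If all these limits respect $C$, then $c^*\le c$.*

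*Proof of Theorem 1.* We show that each $\limsup$ is at most $c^*$, and then that each $\liminf$ is at least $c^*$.

**From a certificate to an algorithm.** Normalize $\min_q f(q,0)=0$. In (2) we have $G_{t-1}/\sqrt T\in\partial f(p_t,t/T)$, so the algorithm is in $\mathcal A$ by Lemma 1. We claim that
$$\mathrm{Reg}_t(q)\le\sqrt Tf(q,t/T)+t\,\omega_T/\sqrt T\qquad\text{for all }q\in K.$$
This holds for $t=0$. For the inductive step, write
$$\mathrm{Reg}_t(q)=\mathrm{Reg}_{t-1}(p_t)+\langle G_{t-1},q-p_t\rangle+\langle g_t,q-p_t\rangle.$$
Bound the first term by induction and the last by $\|q-p_t\|$, and apply (3). At $t=T$ the claim gives the stated guarantee.

**From a certificate to a bound on walks.** Follow a walk and track $\sqrt Tf(q,t/T)$, where $t$ counts the paid splits so far. This quantity starts nonnegative. Slides and unpaid splits do not decrease its expectation. By (4), a paid split increases its expectation by at least $\|v\|-\omega_T/\sqrt T$. At the end it is at most $\sqrt T(b(q_{\rm end})+\mathrm{cost}(f))$. Hence $W_T\le\sqrt T(\mathrm{cost}(f)+\omega_T)$.

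**From a bound on walks to a certificate.** Suppose that $W_T\le c\sqrt T$ for infinitely many $T$. Let $U_n(q)$ be the supremum of the payoff from $q$ with at most $n$ paid splits on each branch, and set $\phi_t^T=c-U_{T-t}/\sqrt T$. Then $0\le\phi_t^T\le b+c$.

Prefixing an unpaid split shows that $\phi_t^T$ is midpoint convex. Being bounded, it is convex. Prefixing a paid split gives (5), and prefixing a slide shows that $\phi_t^T$ respects $C$. The last property survives pointwise limits, so $c^*\le c$ by Lemma 3.

**From an algorithm to a certificate.** Suppose that $R_T(\mathcal A,b)<c\sqrt T$ for infinitely many $T$, and fix an algorithm that witnesses this for each such $T$. Sequences can be padded with zeros, so for all $n\le T$,
$$\mathrm{Reg}_n(q)\le\sqrt T(b(q)+c)\le M\sqrt T,\qquad M=\max b+c.$$
Set $\varepsilon=T^{-1/4}$ and $T'=T-\lceil(M+1)T^{3/4}\rceil$. Define the *regret profile* of the algorithm by
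$$\rho_t(q)=\sup_{0\le n\le T}\ \sup_{g_1,\dots,g_n}\big[\mathrm{Reg}_n(q)-\varepsilon\,(n-t)_+\big]. \tag{6}$$
In words, the adversary has $t$ free rounds and may buy more at price $\varepsilon$. As a supremum of affine functions, $\rho_t$ is convex. It satisfies $0\le\rho_t\le\sqrt T(b+c)$.

Let $t\le T'$ and $0<\xi\le\varepsilon$, and take a sequence that comes within $\xi$ of the supremum (6) at $q$. Its length $n$ is less than $T$, because sequences of length $T$ score at most $-\sqrt T$. So the algorithm has a next play $p$, and the cumulative gain $G$ lies in $C(p)$. We draw three conclusions.

1. *Splitting.* Choose $g\in B$ with $\langle v,g\rangle=\|v\|$. After $\pm g$ is appended, the regret to $q\pm v$ is
$$\mathrm{Reg}_n(q)\pm\langle v,G\rangle\pm\langle q-p,g\rangle+\|v\|.$$
The extended sequence has the same penalty in $\rho_{t+1}$ as the original had in $\rho_t$. Average over the sign and let $\xi\to0$. This gives (5) for $\phi^T_t=\rho_t/\sqrt T$.

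2. *Steering.* Append instead a vector $g$ with $\langle q-p,g\rangle=\|q-p\|$. The score in (6) rises by at least $\|q-p\|-\varepsilon$, and it cannot rise by more than $\xi$. Hence $\|q-p\|\le2\varepsilon$.

3. *Changing the comparator.* Using the original sequence at another point $q'$ gives
$$\rho_t(q')\ge\rho_t(q)+\langle G,q'-q\rangle-\varepsilon. \tag{7}$$

Let $\phi$ be the limit given by Lemma 3. Fix $s<1$ and $q\in K^\circ$, and take $t=\lfloor sT\rfloor$. Since $q$ is interior and $0\le\rho_t\le M\sqrt T$, inequality (7) shows that $G/\sqrt T$ stays bounded. Let $x$ be a limit point. By (7), $x\in\partial\phi(q,s)$. Also $G/\sqrt T\in C(p)$ and $p\to q$, so $x\in C(q)$.

Thus the gradient of $\phi(\cdot,s)$ lies in $C(q)$ wherever it exists. By Lemma 1, $\phi(\cdot,s)$ respects $C$. By Lemma 3, $c^*\le c$. ∎

**Corollary 1.** *A cone family admits $O(\sqrt T)$ regret only if it contains constant-rate FTRL for some strongly convex regularizer. Such algorithms come arbitrarily close to guaranteeing regret $2R(\mathcal A)\sqrt T$.*

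*Proof.* For $r>R(\mathcal A)$, take a certificate with $0\le f\le r$, and let $\bar f=\int_0^1f(\cdot,s)\,ds$. Integrating (1) shows that $\bar f(q)+rs$ is a certificate. Its cost is at most $2r$, and its algorithm (2) uses the fixed regularizer $\bar f$. ∎

### 2.2 Arbitrary learning rates for a given regularizer

**Theorem 2.** *A certificate $f$ for $\mathcal A_{\rm univ}$ is a certificate for $\mathcal A_\psi$ if and only if every point of $K^\circ$ that does not minimize $\psi$ has a neighborhood on which each $f(\cdot,s)$ is a nondecreasing function of $\psi$. In that case $f(\cdot,s)$ is constant on each connected component of each level set of $\psi$ in $K^\circ$.*

*Proof.* At an interior minimizer of $\psi$, the only slide is $v=0$. At every other interior point, $C^*(q)=\{v:\langle\nabla\psi(q),v\rangle\ge0\}$.

Suppose that $\phi=f(\cdot,s)$ respects $C$. Near a non-minimizing point, take a $C^1$ chart onto a box, with $\psi$ as the first coordinate. Two points of the chart with $\psi(q)\le\psi(q')$ are joined by a $C^1$ curve $\gamma$ along which $\psi$ is nondecreasing. Since $\phi$ is locally Lipschitz,
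$$\phi(\gamma(r+\delta))\ge\phi(\gamma(r)+\delta\gamma'(r))-o(\delta)\ge\phi(\gamma(r))-o(\delta). \tag{8}$$
Hence $\phi(q)\le\phi(q')$.

Conversely, if $v\in C^*(q)$, then $\psi(q+\delta v)\ge\psi(q)$ by convexity. So $\phi(q+\delta v)\ge\phi(q)$ for small $\delta>0$, and convexity of $\phi$ extends this to $\delta=1$. ∎

**Corollary 2.** *If $d\ge2$ and $\psi$ tends to infinity at the boundary of $K$, then $R(\mathcal A_\psi)=\infty$.*

*Proof.* Each level set above the minimum is the boundary of a convex body, and so is connected. As the level grows, the point where it meets a given ray from the minimizer tends to the boundary of $K$. A certificate would therefore be constant on that boundary at each time. The boundary contains a segment, which contradicts Lemma 2. ∎

This covers the log-barrier. It also covers continuous exponential weights with the uniform prior on $K$, whose mean is FTRL with the entropic barrier [7].

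For quantitative bounds we use one simple walk. It splits tangentially to a level set, slides both outcomes back to a fixed path, and repeats. The proof of the following lemma is in Appendix B.

**Lemma 4.** *Let $f$ be a certificate. Let $E$ be $K^\circ$ or the relative interior of a face, and let $\psi$ be $C^2$ on $E$. For $h\in[h_0,h_1]$, let the points $\gamma(h)\in E$ and the vectors $a(h)$ parallel to $E$ depend continuously on $h$, with*
$$\psi=h,\qquad\partial_{a(h)}\psi=0,\qquad\partial^2_{a(h)}\psi=1\qquad\text{at }\gamma(h).$$
*Suppose there is $r>0$ such that $f(q,s)\le f(\gamma(h),s)$ for all $s$, all $h$, and all $q\in E$ with $\psi(q)\le h$ and $\|q-\gamma(h)\|\le r$. Then for $s_0<s_1$,*
$$f(\gamma(h_1),s_1)-f(\gamma(h_0),s_0)\ge\sqrt{2(s_1-s_0)J},\qquad J=\int_{h_0}^{h_1}\|a(h)\|^2\,dh.$$

For $\mathcal A_\psi$, Theorem 2 and compactness supply the hypothesis on any interior path that avoids the minimizer. So every such path gives $R(\mathcal A_\psi)\ge\sqrt{2J}$.

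**Corollary 3.** *For $k\ge3$ experts and $\psi(p)=\frac12\sum_ip_i^2$,*
$$\tfrac12\sqrt{k-3}\le R(\mathcal A_\psi)\le\tfrac12\sqrt{k-1}.$$

*Proof.* Use compact pieces of the open segment from the uniform distribution to a vertex. Along it, $\psi$ increases by $(k-1)/(2k)$, and $k-1$ coordinates stay equal. Let $a$ be a Euclidean unit vector supported on $2\lfloor(k-1)/2\rfloor$ of these coordinates, with equal magnitudes and balanced signs. Then $\|a\|^2\ge(k-2)/4$, so $R^2\ge(k-1)(k-2)/(4k)\ge(k-3)/4$.

For the upper bound, $\theta\psi+ks/(8\theta)$ is a certificate for every $\theta>0$, because $\|a\|^2\le\frac k4\sum_ia_i^2$. Optimize over $\theta$. ∎

### 2.3 Variations of MWA

We now fix the experts problem. Let $H$ denote the entropy, and set
$$\epsilon_k=\sum_{m=2}^{k-1}\Big(\frac1{4m^2}+\frac{\mathbf 1[m\text{ odd}]}{m^3}\Big)<0.214 .$$
Let $\mu_k=\mathbb E[Z\mid Z>z_k]$, where $Z$ is standard normal and $\Pr(Z>z_k)=1/k$.

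**Theorem 3.** *For every $k\ge2$,*
$$\ln k-0.59<\ln\frac k2+\frac1\pi-\epsilon_k\le2R(\mathcal A_{\rm lc})^2\le2R(\mathcal A_{\rm adapt})^2\le\ln k,$$
*whereas*
$$2R(\mathcal A_{\rm univ})^2\le\mu_k^2/2=\ln k-\tfrac12\ln\ln k+O(1).$$
*The three families have the same value for $k=2$. For every $k\ge3$, $R(\mathcal A_{\rm lc})>R(\mathcal A_{\rm univ})$.*

The upper bound $\ln k$ is the usual guarantee of MWA. The bound for $\mathcal A_{\rm univ}$ is a Gaussian version of the binomial-weights idea [8], and the value for $k=2$ is due to Cover [9]. The new statements are the lower bound and the separation.

*Proof.* Let $f$ be a certificate for $\mathcal A_{\rm lc}$. Averaging over permutations of the experts does not increase the cost, so we take $f$ symmetric. Normalize $\min f(\cdot,0)=0$.

**Sliding to flat distributions.** Call a distribution *flat* if it is a permutation of $(x,\dots,x,y,0,\dots,0)$ with $0\le y\le x$. Each entropy $h\in[0,\ln k]$ has exactly one flat distribution, up to permutation. These distributions are familiar as extremal points of information diagrams [17]. Let $F(h,s)$ be the value of $f$ at that distribution. We claim that
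$$f(q,s)\le F(H(q),s). \tag{9}$$

By the definition of $\mathcal A_{\rm lc}$ in Appendix A, at an interior point with $p_i>p_j>p_l$ one may slide along
$$v_{ijl}(p)=\ln\frac{p_i}{p_l}\,e_j-\ln\frac{p_j}{p_l}\,e_i-\ln\frac{p_i}{p_j}\,e_l. \tag{10}$$
By continuity, small steps in this direction do not decrease $f$ at boundary points either, provided $p_l>0$.

Among the maximizers of $f(\cdot,s)$ on $\{H=h\}$, choose one that minimizes the sum of squared coordinates. If it is not flat, it has coordinates $p_i>p_j\ge p_l>0$. Follow the flow $\dot p=v_{ijl}(p)$ for a short time. The inequalities become strict immediately.

The flow preserves $H$, since $\langle\ln p,v_{ijl}\rangle=0$. It does not decrease $f$, by (8) applied within the face containing $p$. It strictly decreases the sum of squares, since $\langle p,v_{ijl}\rangle<0$ by strict convexity of the exponential. This contradiction proves (9).

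The function $F$ is nonincreasing in $h$. Indeed, a flat distribution is a convex combination of permutations of any flat distribution of lower entropy.

**From $k$ experts to two.** For $m=k-1,\dots,2$, apply Lemma 4 with $\psi=-H$ on a face with $m+1$ experts. Use the path $(x,\dots,x,y)$, where $x=(1-y)/m$ and $y$ decreases from $1/(m+1)$ to $0$. The hypothesis of the lemma follows from (9) and the monotonicity of $F$. The endpoint $y=0$ is reached by continuity.

Let $S$ consist of $\lfloor m/2\rfloor$ of the first $m$ experts. Take $a_i$ proportional to $\mathbf 1[i\in S]-|S|/m$ for $i\le m$, and zero elsewhere. Then $\partial_a\psi=0$. Normalizing so that $\partial_a^2\psi=\sum_i a_i^2/x=1$ gives
$$4\|a\|^2=(1-y)\Big(1-\frac{\mathbf 1[m\text{ odd}]}{m^2}\Big)\ge1-y-\frac{\mathbf 1[m\text{ odd}]}{m^2}.$$
On this stage $\psi$ increases by $\ln(1+1/m)\le1/m$, and
$$\int y\,d\psi=\int_0^{1/(m+1)}y\ln\frac xy\,dy\le\int_0^{1/m}y\ln\frac1{my}\,dy=\frac1{4m^2}.$$
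So the stages down to any entropy $h\in[\ln2,\ln k]$ have total $4J\ge\ln k-h-\epsilon_k$. Giving each stage time proportional to its $J$ yields
$$F(h,s)\ge\sqrt{\tfrac s2\,(\ln k-h-\epsilon_k)_+}. \tag{11}$$

**The last two experts.** Let $S_0,\dots,S_n$ be a simple random walk, with $n$ the largest odd integer not exceeding $(1-s)T$. Put $x_j=\Pr(S_n>0\mid S_j)$. The points $(x_j,1-x_j,0,\dots,0)$ form a sequence of splits that starts at $x_0=\frac12$. Their expected earnings are
$$\mathbb E\sum_j|\Delta x_j|=\mathbb E\sum_j\Delta x_j\,\Delta S_j=\mathbb E[x_nS_n]=\mathbb E[(S_n)_+]\sim\sqrt{n/2\pi}.$$
By (4), $\max_qf(q,1)\ge F(\ln2,s)+\sqrt{(1-s)/2\pi}$. Combine this with (11) and optimize over $s$. The result is
$$2\,\mathrm{cost}(f)^2\ge\ln(k/2)-\epsilon_k+1/\pi,$$
and Theorem 1 gives the lower bound.

**Comparison with all algorithms.** Let $I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the normal distribution function. Then $I''=-1/I$. For $\delta>0$, set $\tau=1+\delta-s$ and $f=-\frac12\sqrt\tau\sum_iI(q_i)$. We have
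$$\partial_sf+\tfrac12\partial_a^2f=\frac14\sum_i\Big(\frac{I(q_i)}{\sqrt\tau}+\frac{\sqrt\tau\,a_i^2}{I(q_i)}\Big)\ge\frac12\sum_i|a_i|.$$
So $f$ is a certificate for $\mathcal A_{\rm univ}$. As $\delta\to0$, its cost tends to $kI(1/k)/2=\mu_k/2$. The stated expansion of $\mu_k^2$ follows from the usual Gaussian tail estimate.

For $k=2$, this $f$ is an increasing function of $-H$. By Theorem 2 and our lower bound, all three values equal $1/\sqrt{2\pi}$.

For $k=3$ and $k=4$, our lower bound exceeds $0.66$ and $0.88$, while $\mu_k^2/2$ is below $0.60$ and $0.81$. For $k=5$ we have $\ln k-\mu_k^2/2>0.62>0.59$. Finally, $\ln k-\mu_k^2/2$ increases with $k$, because its derivative with respect to $z=z_k$ is $\mu_k\operatorname{Var}(Z\mid Z>z)>0$. This gives the separation for all $k\ge3$. ∎

A nonzero handicap exposes a much larger gap.

**Corollary 4.** *Let $\beta\ge2\alpha>0$. Suppose that for infinitely many $T$, some member of $\mathcal A_{\rm adapt}$ guarantees regret at most $\alpha\sqrt T$ to the uniform distribution $u$ and at most $\beta\sqrt T$ to the best expert. Then*
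$$\beta\ge\alpha+\frac{\ln k}{8\alpha+1/\alpha}.$$

For comparison, the constant rate $\eta=8\alpha/\sqrt T$ achieves $\beta=\alpha+(\ln k)/(8\alpha)$.

*Proof.* Regret is affine in the comparator. Hence $R(\mathcal A_{\rm adapt},b)\le0$ for $b(q)=\beta-(\beta-\alpha)k\min_iq_i$. For each $\delta>0$, Theorem 1 gives a symmetric certificate with $\min f(\cdot,0)=0$ and $f(\cdot,1)\le b+\delta$.

For this family both $v_{ijl}$ and $-v_{ijl}$ are slides, so $f$ is constant along the flow used to prove (9). Repeating that proof with minimizers of $f$ gives equality in (9).

Take $\lambda=\alpha/(\beta-\alpha)$ and $q=(1-\lambda)u+\lambda e_1$. Then $b(q)=2\alpha$ and $H(q)\le\ln2+(1-\lambda)\ln k$. Since $\ln2+\epsilon_k<1$, inequality (11) gives
$$2\alpha+\delta\ge\sqrt{(\lambda\ln k-1)_+/2}.$$
Let $\delta\to0$ and rearrange. ∎

## 3 Bandit feedback

Theorem 1 assumes full information, but steering also works for bandits. Here it is customary to use losses $\ell_t\in[0,1]^k$. Exp3 [3], in the form of [6, Section 3.1], draws an arm $I_t\sim p_t$ and uses
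$$p_{t,i}\propto e^{-\eta_t\hat L_{t-1,i}},\qquad\hat L_{t,i}=\sum_{s\le t}\frac{\ell_{s,i}\mathbf 1[I_s=i]}{p_{s,i}}.$$
We let $\eta_t\in[0,\infty)$ be any function of the past observations. The adversary may choose $\ell_t$ as a function of the past draws. The pseudo-regret is
$$\bar R=\max_i\ \mathbb E\sum_t(\ell_{t,I_t}-\ell_{t,i}).$$
Against such adversaries, a constant rate gives $\bar R\le\sqrt{2kT\ln k}$ [6, Theorem 3.1], and the INF algorithm gives $\bar R=O(\sqrt{kT})$ [2].

**Theorem 4.** *There are absolute constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$, all $T\ge k\ln k$ and every learning-rate rule, some adversary forces $\bar R\ge c\sqrt{kT\ln k}$ on Exp3.*

The adversary steers Exp3 toward a distribution with one heavy arm and many equal light arms. The estimates are noisy, so keeping the light arms nearly equal requires a small rate. At a small rate, the heavy arm can be heavy only if it has a very large lead.

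*Proof.* Set $n=k-1$ and $\Lambda=\sqrt{kT\ln k}\le T$. Let $q_1=\frac12$, and let $q_i=\frac1{2n}$ for $i\ge2$. Define the distance to $q$ and the estimated lead of arm 1 by
$$d_t=\sum_i(p_{t,i}-q_i)_+,\qquad X_t=\langle q,\hat L_t\rangle-\hat L_{t,1}.$$
Let $\tau$ be the first $t$ with $X_t>\Lambda$, or $T$ if there is none. The adversary plays
$$\ell_{t,i}=\tfrac12\mathbf 1[p_{t,i}\ge q_i/2]+\tfrac12\mathbf 1[p_{t,i}\ge q_i]$$
for $t\le\tau$, and zero afterwards.

For $t\le\tau$ we have $\langle p_t-q,\ell_t\rangle\ge d_t/2$. Put $Y=\sum_{t\le\tau}d_t$. The expected regret to $q$ is at least $\mathbb EY/2$. The estimates are unbiased, so the expected regret to arm 1 equals the expected regret to $q$ plus $\mathbb EX_\tau$. Therefore
$$\mathbb EY\le2\bar R,\qquad\mathbb EX_\tau\le\bar R. \tag{12}$$

**The probability of a large lead.** If $d_t\le1/8$, then arm 1 has strictly the largest probability. It therefore has the smallest estimated loss, and $X_{t-1}\ge0$.

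The estimate for arm 1 grows by at most 2 per round, so $X$ falls by at most 1 per round. Counting from the last round $t\le\tau$ with $d_t\le1/8$, or from the start if there is none, gives $X_\tau\ge-1-8Y$. With (12), this yields
$$\Pr(\tau<T)\le\Pr(X_\tau>\Lambda)\le(17\bar R+1)/\Lambda. \tag{13}$$

**Calm rounds.** Let $c_0=1/(320\cdot640)$ and $\delta=c_0\Lambda/T$. Call round $t$ *calm* if $t\le\tau$ and $d_t\le\delta$. This is determined before $I_t$ is drawn. In a calm round, call an arm $i\ge2$ *typical* if $|p_{t,i}-q_i|\le640\,\delta q_i$.

Since $\sum_i|p_{t,i}-q_i|\le2\delta$, at most $n/160$ of the arms $i\ge2$ are not typical. A typical arm has $q_i/2\le p_{t,i}\le3q_i/2$. Drawing it increases its estimate by at least $n$.

In a calm round $\eta_t>0$, and for large $k$,
$$\Lambda\ge X_{t-1}=\frac1{\eta_t}\sum_{i\ge2}q_i\ln\frac{p_{t,1}}{p_{t,i}}\ge\frac{\ln(n/2)}{4\eta_t}\ge\frac{\ln k}{8\eta_t}.$$
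Hence any two typical arms satisfy
$$|\hat L_{t-1,i}-\hat L_{t-1,j}|=\frac{|\ln(p_{t,i}/p_{t,j})|}{\eta_t}\le4\cdot640\,\delta\cdot\frac{8\Lambda}{\ln k}=\frac k{10}. \tag{14}$$

**Many rounds are not calm.** Let $m=\lfloor n/4\rfloor\ge n/5$, and consider a window $t,\dots,t+m-1$ with $t\le T-m$. Let $N$ count the calm rounds of the window that draw a typical arm not yet drawn in the window. Given the past, a calm round is counted with probability at least $\frac n2\cdot\frac1{4n}=\frac18$.

Suppose that rounds $t$ and $t+m$ are both calm. We claim that $N\le n/80$. Otherwise, some counted arm $i$ is typical in both of these rounds. Some arm $j$ that is not drawn in the window is also typical in both. Across the window, $\hat L_i-\hat L_j$ grows by at least $n>k/5$, which contradicts (14).

Let $\pi_t$ be the probability that round $t$ is not calm. Since $N\le m$ always and $n/80\le m/16$,
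$$\frac18\sum_{r=t}^{t+m-1}(1-\pi_r)\le\mathbb EN\le\frac m{16}+m(\pi_t+\pi_{t+m}).$$
Sum over $t\le T-m$, and write $\Pi=\sum_{t\le T}\pi_t$. We obtain
$$\frac{T-m-\Pi}8\le\frac{T-m}{16}+2\Pi,\qquad\text{so}\qquad\Pi\ge\frac{T-m}{34}\ge\frac T{50}.$$
On the other hand, $\Pi\le T\Pr(\tau<T)+\mathbb EY/\delta$. By (12) and (13),
$$\frac1{50}\le\frac{17\bar R+1}\Lambda+\frac{2\bar R}{c_0\Lambda}.$$
For large $k$ we have $\Lambda\ge100$, and the theorem follows. ∎

## Appendix A. The examples are cone families

**The family $\mathcal A_\psi$.** If $p$ minimizes $\psi$, then the choice $\eta=0$ gives $C(p)=\mathbb R^d$. Otherwise,
$$C(p)=N(p)\cup\bigcup_{\theta>0}\theta\,\partial\psi(p).$$
This is a convex cone, because $\partial\psi(p)$ is convex and is closed under adding elements of $N(p)$.

For closedness, take allowed pairs $(p_n,G_n)\to(p,G)$, and pass to a subsequence whose rates converge to some $\eta\in[0,\infty]$. If $\eta<\infty$, then $\eta G\in\partial\psi(p)$, because the subdifferential has a closed graph. If $\eta=\infty$, then for each $q\in K^\circ$,
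$$\langle G_n,q-p_n\rangle\le(\psi(q)-\min\psi)/\eta_n\to0.$$
So $G\in N(p)$.

**The family $\mathcal A_{\rm lc}$.** On the boundary of the simplex, we allow every $G$. At an interior point, we define
$$C(p)=\{G:\langle G,v_{ijl}(p)\rangle\ge0\text{ whenever }p_i>p_j>p_l\},$$
with $v_{ijl}$ as in (10). These are convex cones. The graph is closed because each constraint is continuous and is imposed on an open set of $p$. Since $\langle\ln p,v_{ijl}(p)\rangle=0$, this family contains $\mathcal A_{\rm adapt}$.

Suppose that $p_i=w(G_i)$, with $w$ nondecreasing and log-convex, and that $p_i>p_j>p_l>0$. Then $G_i>G_j>G_l$, and convexity of $\ln w$ gives
$$\frac{\ln(p_i/p_j)}{G_i-G_j}\ge\frac{\ln(p_j/p_l)}{G_j-G_l}.$$
This rearranges to $\langle G,v_{ijl}(p)\rangle\ge0$.

For a random rate $\eta\ge0$, the expected play has this form with $w(x)=\mathbb E_\eta\big[e^{\eta x}/\sum_je^{\eta G_j}\big]$ on $x\le\max_jG_j$. This function is log-convex by Hölder's inequality.

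## Appendix B. Deferred proofs

### B.1 Proof of Lemma 2

Suppose that $\partial_sf\le\mu$ at some fixed time on an open convex set $U\subseteq K^\circ$, where $\mu>0$. For $\|e\|=1$, inequality (1) with $a=2\mu e$ gives $\partial_e^2f\ge1/(2\mu)$ on $U$. By mollification and continuity, at that time,
$$r\mapsto f(q+re)-r^2/(4\mu)\quad\text{is convex on every segment in }\overline U. \tag{15}$$
Taking $U=K^\circ$ and $\mu=M:=1+\max\partial_sf$ proves strong convexity.

Let $h=T^{-1/2}$ and $r_0=4Mh$. Let $\omega>0$ bound the variation of $\partial_sf$ over distances at most $2r_0$ in space and $h^2$ in time. By uniform continuity we can take $\omega\to0$. It suffices to treat $T$ so large that $\omega\le1$.

Set $\mu=\partial_sf(q,s)+\omega\in(0,M]$. Write $q'=q+re$ with $\|e\|=1$ and $r\ge0$, and define
$$D(r)=f(q+re,s')-f(q,s')-r\langle x,e\rangle .$$
This function is convex and nonnegative, and $D(0)=0$. Apply (15) at time $s'$, with $U$ the set of interior points within distance $2r_0$ of $q$. For $r\le r_0$ it gives
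$$D(r)\ge r^2/(4\mu)\ge hr-h^2\mu.$$
For $r>r_0$, convexity gives $D(r)\ge(r/r_0)D(r_0)\ge rr_0/(4\mu)\ge hr$.

Finally, $f(q,s')\ge f(q,s)+h^2(\mu-2\omega)$. Adding these bounds proves (3) with $\omega_T=2\omega$.

For interior $q$, a subgradient exists, and averaging (3) over $q'=q\pm v$ gives (4). Continuity extends (4) to the boundary. ∎

### B.2 Proof of Lemma 3

Taking $v=0$ in (5) shows that $\phi_t^T$ is nondecreasing in $t$. Helly's selection theorem and a diagonal argument give a subsequence along which $\phi^T_{\lfloor sT\rfloor}(q)$ converges for every $s<1$ and every $q$ in a countable dense subset of $K^\circ$.

We use two standard facts. Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly on that set [23, Theorem 10.8]. A bounded convex function on the interior of a polytope extends continuously to the polytope [23, Theorem 10.3]. These give the limit $\phi$, which is nondecreasing in $s$ and satisfies $0\le\phi\le b+c$.

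Let $\zeta\ge0$ be smooth, with compact support in $K^\circ\times(0,1)$. Use (5) with $v=a/\sqrt T$, multiply by $\zeta(q,t/T)$, integrate over $q$, and sum over $t$. After a change of variables,
$$\sum_t\int\phi_t^T(q)\Big[\frac{\zeta(q+v,\frac{t-1}T)+\zeta(q-v,\frac{t-1}T)}2-\zeta\big(q,\tfrac tT\big)\Big]dq\ \ge\ \frac{\|a\|}T\sum_t\int\zeta\big(q,\tfrac tT\big)\,dq .$$
The bracket equals $T^{-1}\big(\frac12\partial_a^2\zeta-\partial_s\zeta+o(1)\big)$, uniformly. Bounded convergence gives
$$\iint\phi\,\big(\tfrac12\partial_a^2\zeta-\partial_s\zeta\big)\ge\|a\|\iint\zeta. \tag{16}$$

We now smooth in time only, since smoothing in space need not respect $C$. Let $w$ be a smooth probability density with compact support in $(0,\delta)$, and set
$$\hat f(q,s)=\int w(r-s)\,\phi(q,r)\,dr,\qquad0\le s\le1-\delta.$$
By dominated convergence, $\hat f$ and $\partial_s\hat f$ are continuous on $K\times[0,1-\delta]$. Averaging preserves convexity and the property of respecting $C$. Taking $\zeta(q,r)=\chi(q)w(r-s)$ in (16), for arbitrary test functions $\chi\ge0$, shows that $\hat f$ satisfies (1) at every $s$.

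Finally, let $f(q,s)=\hat f(q,(1-\delta)s)/\sqrt{1-\delta}$. Inequality (1) for $\hat f$ with the vector $a/\sqrt{1-\delta}$ gives (1) for $f$ with the vector $a$. So $f$ is a certificate with $0\le f\le(b+c)/\sqrt{1-\delta}$. Its cost is at most $c+O(\delta)$. Let $\delta\to0$. ∎

### B.3 Proof of Lemma 4

Let $n=\lfloor(s_1-s_0)T\rfloor$. Choose $h_0=y_0<\dots<y_n=h_1$ so that each subinterval contributes $J/n$ to the integral $J$. Since $\|a\|$ is continuous and positive, these subintervals have length $O(1/n)$.

Fix $\kappa\in(0,1)$, and put $v_j=\kappa\sqrt{2(y_{j+1}-y_j)}\,a(y_j)$. Uniformly in $j$,
$$\|v_j\|=(\kappa+o(1))\sqrt{2J/n},\qquad\psi(\gamma(y_j)\pm v_j)=y_j+(\kappa^2+o(1))(y_{j+1}-y_j).$$
For large $T$, both points $\gamma(y_j)\pm v_j$ lie in $E$, are within distance $r$ of $\gamma(y_{j+1})$, and have $\psi\le y_{j+1}$. The hypothesis and (4) give
$$f\big(\gamma(y_{j+1}),s_0+\tfrac{j+1}T\big)\ge f\big(\gamma(y_j),s_0+\tfrac jT\big)+\frac{\|v_j\|}{\sqrt T}-\frac{\omega_T}T.$$
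Sum over $j$ and use monotonicity in $s$. Letting $T\to\infty$ and then $\kappa\to1$ completes the proof. ∎
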